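# Removing the blind spot of the shrinkage test for the EU portfolio in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The shrinkage test of Bodnar, Dmytriv, Okhrin, Parolya and Schmid decides whether a given portfolio of $p$ assets is the expected utility (EU) portfolio when $p/n\to c\in(0,1)$. Its level is only asymptotic, and it misses a whole ellipsoid of suboptimal portfolios. We ask whether both defects can be removed without losing power against any alternative, and we show that they can. In every finite sample, the rejection probability of the new test equals the level under the null hypothesis and exceeds it under every alternative. Asymptotically, the new test dominates the shrinkage test. No test, invariant or not, can raise its guaranteed local power at one alternative without lowering it at another. The construction rests on an exact Stein identity whose order does not grow with $p$.

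## 1 Introduction

Consider $p$ assets whose returns have mean vector $\boldsymbol\mu$ and positive definite covariance matrix $\boldsymbol\Sigma$. In the framework of Markowitz (1952), an investor with risk aversion $\gamma\in(0,\infty)$ maximizes $\mathbf w'\boldsymbol\mu-\frac\gamma2\mathbf w'\boldsymbol\Sigma\mathbf w$ subject to $\mathbf w'\mathbf 1=1$. The solution is the EU portfolio

$$\mathbf w_{EU}=\mathbf w_{GMV}+\gamma^{-1}\mathbf Q\boldsymbol\mu,\qquad \mathbf w_{GMV}=\frac{\boldsymbol\Sigma^{-1}\mathbf 1}{\mathbf 1'\boldsymbol\Sigma^{-1}\mathbf 1},\qquad \mathbf Q=\boldsymbol\Sigma^{-1}-\frac{\boldsymbol\Sigma^{-1}\mathbf 1\mathbf 1'\boldsymbol\Sigma^{-1}}{\mathbf 1'\boldsymbol\Sigma^{-1}\mathbf 1},$$

where $\mathbf w_{GMV}$ is the global minimum variance (GMV) portfolio. An investor who holds the portfolio $\mathbf b$ wants to test

$$H_0:\mathbf w_{EU}=\mathbf b\qquad\text{against}\qquad H_1:\mathbf w_{EU}\ne\mathbf b. \tag{1}$$

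Exact $F$-tests are available for the tangency portfolio (Gibbons et al., 1989) and for the GMV portfolio (Bodnar and Schmid, 2008). For the EU portfolio, the tests we know of are asymptotic. Those of Bodnar and Schmid (2011) and Bodnar et al. (2019a) treat a fixed number of linear combinations of the weights. More recent high-dimensional work on the efficient frontier (Bodnar et al., 2024) and on the tangency portfolio (Chernov et al., 2025) does not address (1).

A single high-dimensional test of (1) was proposed by Bodnar et al. (2021), extending Bodnar et al. (2019b). It shrinks the sample portfolio towards $\mathbf b$ and tests whether the optimal shrinkage intensity is zero. Its authors point out that this hypothesis is weaker than $H_0$. One could estimate the utility loss of $\mathbf b$ instead, but this has a cost. The shrinkage test detects movements of order $n^{-1/2}$ along the efficient frontier, while the estimated loss reacts only at order $n^{-1/4}$.

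This raises the question of the present paper. *Is there a test of (1) that has exact size, detects every alternative, and is nowhere less powerful than the shrinkage test?*

We give a positive answer, with power compared asymptotically. The answer has three parts.

1. An explicit test dominates the shrinkage test, which is therefore asymptotically inadmissible (Theorem 1).
2. An asymptotically negligible correction makes this test exactly similar and strictly unbiased for all $\boldsymbol\mu$ and $\boldsymbol\Sigma$ (Theorems 2 and 3).
3. The resulting test is admissible among all tests with respect to guaranteed local power (Theorem 4).

Several classical ideas enter the proofs. Improving a test section by section goes back to Matthes and Truax (1967) and Eaton (1970), and the rearrangement we use is that of Ehrhard (1983). The priors behind Theorem 4 are of the type introduced by Kiefer and Schwartz (1965). Wijsman (1958) generated similar tests by differential operators, and Linnik (1968) developed this method. McCormack (2025) gives an algebraic theory of unbiased tests for discrete models.

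These constructions of exact tests concern a fixed model, whereas ours has $p(p+3)/2$ parameters. In the natural parameters the utility loss has the denominator $\det\boldsymbol\Sigma^{-1}$, so the order of Wijsman's operator grows with $p$. Our main technical step is an operator of bounded order in five variables. It converges to the operator of Stein (1972), which allows us to prescribe the limiting test.

Section 2 describes the shrinkage test and the alternatives it misses. Section 3 contains the main results, and Section 4 gives an illustration and further applications. Section 5 concludes. The proofs are in the Appendix.

## 2 Shrinkage test for the EU portfolio

Let $\mathbf x_1,\dots,\mathbf x_n$ be independent $\mathcal N_p(\boldsymbol\mu,\boldsymbol\Sigma)$ vectors, where $3\le p<n$ and $c_n=p/n\to c\in(0,1)$. Let $\mathbf b$ be nonrandom with $\mathbf b'\mathbf 1=1$. After multiplying the returns by $\gamma$, we may assume $\gamma=1$. Put

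$$q=p-1,\qquad \kappa=1/(1-c_n),\qquad \rho=c_n/(1-c_n).$$

In limits, $c_n$ is tacitly replaced by $c$. The level is $\beta\in(0,1)$. We write $\varphi$, $\Phi$ and $z_\beta$ for the standard normal density, distribution function and quantile.

### 2.1 Estimators of the portfolio characteristics

Let $R,V$ be the mean and variance of the GMV portfolio, let $R_b,V_b$ be those of $\mathbf b$, and let $s=\boldsymbol\mu'\mathbf Q\boldsymbol\mu$. The vector $\theta=(R,V,s,R_b,V_b)$ ranges over

$$\Theta=\{V>0,\ s\ge0,\ V_b\ge V,\ (R_b-R)^2\le s(V_b-V)\}.$$

We also use these five letters for the coordinates of $\mathbb R^5$. Hats denote plug-in estimators based on the sample mean $\bar{\mathbf x}$ and the unbiased sample covariance matrix $\hat{\boldsymbol\Sigma}$. Define

$$\hat\theta=(\hat R,\hat V_c,\hat s_c,\hat R_b,\hat V_b),\qquad \hat V_c=\kappa\hat V,\qquad \hat s_c=(1-c_n)\hat s-c_n.$$

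Theorem 1 of Bodnar et al. (2021) gives, for fixed $\theta$,

$$\sqrt n(\hat\theta-\theta)\stackrel d\to\mathcal N_5(\mathbf 0,\boldsymbol\Omega(\theta)), \tag{2}$$

where, with $x=R_b-R$,

$$\boldsymbol\Omega=\begin{pmatrix}\kappa V(1+s)&0&0&V&-2Vx\\0&2\kappa V^2&0&0&2V^2\\0&0&2\kappa(1+s)^2-2&2x&-2x^2\\V&0&2x&V_b&0\\-2Vx&2V^2&-2x^2&0&2V_b^2\end{pmatrix}.$$

Lemma 2 extends (2) to convergent sequences $\theta_n$. For a polynomial $f$ on $\mathbb R^5$ put

$$\sigma_f^2=\nabla f'\boldsymbol\Omega\nabla f,\qquad T_f=\sqrt n\,f/\sigma_f.$$

Throughout, $\mathcal K$ denotes a nonempty compact subset of $\bar\Theta\cap\{V_b>0\}$, so that $V\to0$ is allowed. Suprema and infima over $\mathcal K$ are taken over all $(\boldsymbol\mu,\boldsymbol\Sigma)$ with $\theta\in\mathcal K$. On $\mathcal K$,

$$\sigma_f>0\quad\text{whenever}\quad(\partial_sf,\partial_{R_b}f,\partial_{V_b}f)\ne\mathbf 0. \tag{3}$$

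Indeed, $\boldsymbol\Omega$ is its positive semidefinite value at $c_n=0$ plus $\rho\operatorname{diag}(V(1+s),2V^2,2(1+s)^2,0,0)$. Thus $\mathbf v'\boldsymbol\Omega\mathbf v=0$ forces $v_3=0$, and either $V=0$ or $v_1=v_2=0$. In both cases $V_bv_4^2+2V_b^2v_5^2=0$.

### 2.2 Alternatives which are not detected

The optimal shrinkage intensity in Bodnar et al. (2021) is $\alpha^*=A/B_0$, where

$$A=V_b-V-(1+\kappa)(R_b-R)+\kappa s,\qquad B_0=V_b+(\kappa-2)V-2\kappa(R_b-R)+\kappa^3(s+c_n)>0.$$

Their test is $\phi^{\alpha}=\mathbb 1\{|T_A(\hat\theta)|>z_{1-\beta/2}\}$. Introduce

$$f_0=R_b-R-s=(\mathbf b-\mathbf w_{EU})'\boldsymbol\mu,$$
$$f_2=V_b-V-2(R_b-R)+s=(\mathbf b-\mathbf w_{EU})'\boldsymbol\Sigma(\mathbf b-\mathbf w_{EU}).$$

Then $f_2/2$ is the utility loss of $\mathbf b$, and $H_0$ is equivalent to $f_2=0$. On $\bar\Theta$ we have $f_0^2\le sf_2$. We call a point with $f_0=f_2=0$ a *null point*. Since

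$$A=f_2-\rho f_0=(\mathbf b-\mathbf w_{EU})'\boldsymbol\Sigma(\mathbf b-\mathbf w_{EU}-\rho\mathbf Q\boldsymbol\mu),$$

the power of $\phi^\alpha$ tends to $\beta$ on the ellipsoid with antipodal points $\mathbf w_{EU}$ and $\mathbf w_{EU}+\rho\mathbf Q\boldsymbol\mu$. The loss at the second point is $\rho^2s/2$. For $c=0.8$, this is sixteen times the loss of the GMV portfolio.

## 3 Test based on the rearrangement approach

### 3.1 Improvement of the shrinkage test

Define $f_1=-(1+s+V)f_0-(1+s)f_2$, and write $\sigma_i=\sigma_{f_i}$ and $\mathbf T=(T_1,T_2)=(T_{f_1},T_{f_2})$. By (3), $\sigma_1$, $\sigma_2$ and $\sigma_A$ are positive on $\mathcal K$. At a null point, direct multiplication gives

$$\boldsymbol\Omega\nabla f_2=2\rho\,\big(V(1+s),-V^2,(1+s)^2,0,0\big)',\qquad \sigma_2^2=2\rho(1+s+V)^2,\qquad \nabla f_1'\boldsymbol\Omega\nabla f_2=0. \tag{4}$$

The statistic $T_2$ measures the utility loss, and $T_1$ detects movements along the frontier. From $A=f_2-\rho f_0$ we obtain

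$$\sqrt n\,A=\frac{(V+\kappa(1+s))\sigma_2}{1+s+V}\,(T_2+mT_1),\qquad m=\frac{\rho\,\sigma_1}{(V+\kappa(1+s))\sigma_2}>0. \tag{5}$$

So the shrinkage test accepts on a tilted strip in the $(T_1,T_2)$-plane. The vertical section of this strip at $T_1=t$ has standard normal measure

$$a(t,m)=\Phi\big(z_{1-\beta/2}\sqrt{1+m^2}-mt\big)-\Phi\big(-z_{1-\beta/2}\sqrt{1+m^2}-mt\big).$$

This function is even in $t$, decreases strictly to zero in $|t|$, and satisfies $\int a(t,m)\varphi(t)\,dt=1-\beta$.

Because the loss cannot be negative, we replace each section by the lower half-line of the same measure:

$$\phi^*=\mathbb 1\{\Phi(T_2)>a(T_1,m)\}. \tag{6}$$

Here $T_1$, $T_2$ and $m$ are evaluated at $\hat\theta$, and $\phi^*=0$ if they are undefined.

**Theorem 1.** *Let $\theta_n\in\mathcal K$ and $\theta_n\to\theta_0$.*

*(i) Suppose $\mathbf T(\theta_n)\to h=(h_1,h_2)\in\mathbb R\times[0,\infty)$. Let $(Z_1,Z_2)\sim\mathcal N_2(h,\mathbf I)$ and $m=m(\theta_0)$. Then*

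$$E\phi^*\to\Pi^*(h)=P\{\Phi(Z_2)>a(Z_1,m)\},$$
$$E\phi^\alpha\to\Pi^\alpha(h)=P\{|Z_2+mZ_1|>z_{1-\beta/2}\sqrt{1+m^2}\}.$$

*Moreover, $\Pi^*(h)=\Pi^\alpha(h)$ if $h_2=0$, and $\Pi^*(h)>\Pi^\alpha(h)$ if $h_2>0$.*

*(ii) If $\|\mathbf T(\theta_n)\|\to\infty$, then $E\phi^*\to1$. In particular, every utility loss of larger order than $n^{-1/2}$ is detected with probability tending to one.*

**Remark 1.** Bodnar et al. (2021) also propose a statistic $\widetilde T_\alpha$, in which $\hat R_b-\hat R$ replaces $\hat s_c$ inside $\boldsymbol\Omega$. It has the same limit in case (i), so it is dominated as well.

### 3.2 Exact version of the test

For an integer $N\ge n$, let $E_N$ refer to the model in which $\bar{\mathbf x}\sim\mathcal N_p(\boldsymbol\mu,\boldsymbol\Sigma/n)$ and $(n-1)\hat{\boldsymbol\Sigma}\sim\mathcal W_p(N-1,\boldsymbol\Sigma)$ are independent. Thus $E_n=E$. In each of these models $\hat\theta$ has a positive density on the same open set $\mathcal X_n\subset\mathbb R^5$ (Lemma 1). Let $\mathcal P_l$ be the space of polynomials on $\mathbb R^5$ of degree at most $l$.

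**Theorem 2.** *For every $f\in\mathcal P_d$ there is a linear differential operator $D_f$ on $\mathcal X_n$, of order at most $15d$ and with smooth coefficients free of $(\boldsymbol\mu,\boldsymbol\Sigma)$, such that*

$$E\big[D_f\chi(\hat\theta)\big]=f(\theta)\,V_b^{5d}\,E_{n+12d}\big[(\hat V_c/V)^d\chi(\hat\theta)\big] \tag{7}$$

*for all $(\boldsymbol\mu,\boldsymbol\Sigma)$ and all $\chi\in C_c^\infty(\mathcal X_n)$. If $p$ and $n-p$ exceed a constant depending only on $d$, then (7) also holds for $\chi\in C_c^\infty(\mathbb R^5)$ and for $\chi\in\mathcal P_{15d}$.*

For nonnegative $\chi_1,\chi_2$ that do not vanish identically on $\mathcal X_n$, the statistic

$$\beta+D_{f_1^2}\chi_1+D_{f_2}\chi_2$$

therefore has mean exactly $\beta$ under $H_0$ and a larger mean under $H_1$. We choose $\chi_1,\chi_2$ by solving Stein equations, so that this statistic is uniformly close to a smoothed version of (6). This leads to the main result, in which a test is a statistic with values in $[0,1]$.

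**Theorem 3.** *There are tests $\phi_n=\phi_n(\hat\theta)$ with the following properties.*

*(i) For every $n$ and all $(\boldsymbol\mu,\boldsymbol\Sigma)$,*

$$E\phi_n=\beta\ \text{ if }\ \mathbf w_{EU}=\mathbf b,\qquad E\phi_n>\beta\ \text{ if }\ \mathbf w_{EU}\ne\mathbf b.$$

*(ii) For every $\mathcal K$, $\sup_{\mathcal K}E|\phi_n-\phi^*|\to0$. Hence Theorem 1 holds for $\phi_n$, and*

$$\liminf_{n\to\infty}\ \inf_{\mathcal K}\,(E\phi_n-E\phi^\alpha)\ge0.$$

**Remark 2.** No external random number is needed. The residual $(\mathbf b'\mathbf x_1-\hat R_b)/\hat V_b^{1/2}$ has a known continuous distribution and, by Basu's theorem, is independent of $\hat\theta$. If $U$ is its probability integral transform, the critical region $\{U<\phi_n(\hat\theta)\}$ has the power function of $\phi_n$. As in Scheffé (1943), this region depends on the order of the observations. Its decision agrees with (6) with probability tending to one.

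### 3.3 Optimality of the test

In high dimensions, power in a few chosen directions can be added at no asymptotic cost (Fan et al., 2015; Kock and Preinerstorfer, 2019). We therefore compare tests by the power they guarantee for a given $h$.

Fix a null point $\theta_0\in\Theta$ with $s>0$. For arbitrary tests $\phi_n'(\mathbf x_1,\dots,\mathbf x_n)$, let $\underline\Pi(h)$ be the infimum of $\liminf_nE\phi_n'$ over all sequences $(\boldsymbol\mu_n,\boldsymbol\Sigma_n)$ with $\theta_n\to\theta_0$ and $\mathbf T(\theta_n)\to h$. For $\phi^*$ and $\phi_n$ this quantity equals $\Pi^*(h)$.

**Theorem 4.** *Suppose that $\limsup_nE\phi_n'\le\beta$ along every sequence satisfying $H_0$ and $\theta_n\to\theta_0$.*

*(i) There is a level-$\beta$ test $\phi_\infty$ of $h=0$ in the model $\mathcal N_2(h,\mathbf I)$ whose power is at least $\underline\Pi(h)$ whenever $h_2>0$.*

*(ii) If $\underline\Pi\ge\Pi^*$ on $\{h_2>0\}$, then $\underline\Pi=\Pi^*$ on this set.*

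The competing tests need not be functions of $\hat\theta$. They may, for example, use any regularized estimator of $\boldsymbol\Sigma$.

## 4 Illustration and further applications

### 4.1 Size of the power gain

The inequalities $a(t,m)\le a(0,m)$ and $a(t,m)\le\Phi(z_{1-\beta/2}\sqrt{1+m^2}-m|t|)$ give

$$\Pi^*(h)\ge\max\left\{\Phi\big(h_2-\Phi^{-1}(a(0,m))\big),\ \Phi\left(\frac{h_2+m|h_1|}{\sqrt{1+m^2}}-z_{1-\beta/2}\right)\right\}. \tag{8}$$

At a null point with $V=0$ one has $m^2=c(1-c)s(1+2s)/(2(1+s)^2)$. For $c=0.5$ and $s=3$ this gives $m\approx0.4$.

| $(h_1,h_2)$ | Shrinkage test | New test, lower bound (8) |
|---|---|---|
| $(0,2)$ | 0.46 | 0.57 |
| $(-2.5,1)$ | 0.05 | 0.45 |
| $(-5,2)$ | 0.05 | 0.96 |

**Table 1:** Limiting power for $m=0.4$ and $\beta=0.05$.

### 4.2 Other hypotheses on the efficient frontier

**Theorem 5.** *Let $f^{(n)}\to f$ in $\mathcal P_d$, with $\sigma_f>0$ on $\mathcal K$. For $j=1,2$ there are tests $\phi_{n,j}(\hat\theta)$ such that $E\phi_{n,j}-\beta$ has the sign of $f^{(n)}(\theta)^j$ for all $n,\boldsymbol\mu,\boldsymbol\Sigma$. Moreover, with $T=T_{f^{(n)}}(\hat\theta)$,*

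$$\sup_{\mathcal K}E\big|\phi_{n,1}-\mathbb 1\{T>z_{1-\beta}\}\big|\to0,\qquad \sup_{\mathcal K}E\big|\phi_{n,2}-\mathbb 1\{|T|>z_{1-\beta/2}\}\big|\to0.$$

By (3), the theorem applies to $A-tB_0$ and $f_2-2t$ for every real $t$. Inverting these tests gives confidence sets with coverage exactly $1-\beta$ for the shrinkage intensity and for the utility loss.

For $\mathcal K\subset\{s>0\}$, it also applies to $s(V_b-V)-(R_b-R)^2$. This gives an exactly similar and unbiased test of the zero-beta hypothesis that $\mathbf b$ lies on the minimum variance frontier. The finite-sample tests of that hypothesis known to us use bounds or depend on a nuisance parameter (Shanken, 1986; Zhou, 1991; Beaulieu et al., 2013).

## 5 Summary

The blind spot of the shrinkage test and the error in its size can both be removed at no asymptotic cost in power. The resulting test is admissible in the sense of Theorem 4.

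Exactness holds for all parameters of the normal model. The power statements require bounded characteristics and $V_b$ bounded away from zero. We give no rate in Theorem 3(ii) and have not studied finite-sample power numerically. The correction involves derivatives of high order, so (6) is the version suited to routine use.

## 6 Appendix

We realize the model $E_N$ by an $N\times p$ matrix $\mathbf X$ with independent rows $\mathcal N_p(e_t\boldsymbol\mu,\boldsymbol\Sigma)$, where $\mathbf e\in\mathbb R^N$ satisfies $\mathbf e'\mathbf e=n$. Then $\bar{\mathbf x}=\mathbf X'\mathbf e/n$ and $(n-1)\hat{\boldsymbol\Sigma}=\mathbf X'\mathbf X-n\bar{\mathbf x}\bar{\mathbf x}'$.

Let the columns of the $p\times q$ matrix $\mathbf H$ span $\mathbf 1^\perp$. Put $\mathbf r=\mathbf X\mathbf b$, $\mathbf Y=\mathbf X\mathbf H$, $\mathbf F=(\mathbf e,\mathbf r)$ and

$$\mathbf G=\mathbf F'\mathbf F/n,\qquad \mathbf B=\mathbf F'\mathbf Y(\mathbf Y'\mathbf Y)^{-1}\mathbf Y'\mathbf F/n,\qquad \mathbf J=\mathbf G-\mathbf B.$$

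These matrices do not depend on the choice of $\mathbf H$, and $G_{11}=1$. Regression of $\mathbf r$ on $(\mathbf e,\mathbf Y)$ gives

$$\hat R=\frac{J_{12}}{J_{11}},\quad \hat V=\frac n{n-1}\frac{\det\mathbf J}{J_{11}},\quad 1+\frac{n\hat s}{n-1}=\frac1{J_{11}},\quad \hat R_b=G_{12},\quad \hat V_b=\frac{n\det\mathbf G}{n-1}. \tag{9}$$

Thus $\mathbf u=(G_{12},G_{22},B_{11},B_{12},B_{22})\mapsto\hat\theta$ is a diffeomorphism of the convex set $\mathcal U=\{\mathbf 0\prec\mathbf B\prec\mathbf G\}$ onto an open set $\mathcal X_n$.

Define $\omega=1/V$, $\eta=R/V$ and the symmetric matrix $\boldsymbol\Lambda$ by

$$\Lambda_{11}=s+\frac{R^2}V-\frac{R_b^2}{V_b},\qquad \Lambda_{12}=\frac{R_b}{V_b}-\eta,\qquad \Lambda_{22}=\omega-\frac1{V_b}. \tag{10}$$

The first lemma is an integral form of the noncentral matrix beta density (cf. Constantine, 1963).

**Lemma 1.** *There is a $2\times q$ matrix $\boldsymbol\Gamma$ with $\boldsymbol\Gamma\boldsymbol\Gamma'=\boldsymbol\Lambda$ such that, under $E_N$, the density of $\mathbf u$ on $\mathcal U$ is*

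$$C_NV_b^{-N/2}e^{-n\boldsymbol\mu'\boldsymbol\Sigma^{-1}\boldsymbol\mu/2}\,\Delta_N\Psi_N.$$

*Here $C_N$ is free of the parameters, $\Delta_N=(\det\mathbf B)^{(q-3-N)/2}(\det\mathbf J)^{(N-q-3)/2}$, and*

$$\Psi_N=e^{n\eta G_{12}-n\omega G_{22}/2}\int_{\mathbb R^{q\times2}}\operatorname{etr}\Big(n\boldsymbol\Gamma\mathbf Z-\frac n2\mathbf B^{-1}\mathbf Z'\mathbf Z\Big)\det(\mathbf Z'\mathbf Z)^{(N-q)/2}\,d\mathbf Z.$$

*Proof of Lemma 1:* Choose $\mathbf H$ so that, given $\mathbf r$, the matrix $\mathbf Y$ is $\mathbf F\boldsymbol\Gamma$ plus standard normal noise. Evaluating the quadratic form of $\mathcal N_p(\boldsymbol\mu,\boldsymbol\Sigma)$ at the point $r\mathbf 1$ gives

$$(r-R_b)^2/V_b+(1,r)\boldsymbol\Gamma\boldsymbol\Gamma'(1,r)'=(r-R)^2/V+s.$$

Hence $\boldsymbol\Gamma\boldsymbol\Gamma'=\boldsymbol\Lambda$. The density of $(G_{12},G_{22})$ is proportional to

$$V_b^{-N/2}(\det\mathbf G)^{(N-3)/2}\exp\{-n(G_{22}-2R_bG_{12}+R_b^2)/(2V_b)\}.$$

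Now condition on $\mathbf r$, and first let $\boldsymbol\Gamma=\mathbf 0$. Then $\mathbf B$ has the matrix beta density, proportional to

$$(\det\mathbf G)^{-(N-3)/2}(\det\mathbf B)^{(q-3)/2}(\det\mathbf J)^{(N-q-3)/2}.$$

Given the column space of $\mathbf Y$, the restriction of $\mathbf Y\mathbf Y'$ to it is $\mathcal W_q(N,\mathbf I)$. Hence, given $\mathbf B$, the matrix $\mathbf Z=\mathbf Y'\mathbf F/n$ is left $O(q)$-invariant with $\mathbf Z'\mathbf Z\sim\mathcal W_2(N,\mathbf B/n)$. Its density is therefore proportional to

$$(\det\mathbf B)^{-N/2}\det(\mathbf Z'\mathbf Z)^{(N-q)/2}\operatorname{etr}(-n\mathbf B^{-1}\mathbf Z'\mathbf Z/2).$$

For general $\boldsymbol\Gamma$, multiply these three densities by the likelihood ratio $\operatorname{etr}(n\boldsymbol\Gamma\mathbf Z-n\boldsymbol\Lambda\mathbf G/2)$, integrate over $\mathbf Z$ and use (10). $\square$

*Proof of Theorem 2:* By (10), each of $1,R,V,s,R_b,V_b$, divided by $VV_b$, is a polynomial of degree at most three in $(\eta,\omega,\boldsymbol\Lambda)$. For example,

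$$s/(VV_b)=(\omega\Lambda_{11}-\eta^2)(\omega-\Lambda_{22})+\omega(\eta+\Lambda_{12})^2.$$

So $f(\theta)(VV_b)^{-d}$ is a polynomial of degree at most $3d$ in these quantities. Let $N=n+12d$. We claim that

$$f(\theta)(VV_b)^{-d}\,\Psi_N=\mathcal A\Psi_n \tag{11}$$

for a parameter-free differential operator $\mathcal A$ in $\mathbf u$ of order at most $15d$. Its coefficients are polynomials in $\mathbf B$ and $\mathbf B^{-1}$, with degrees bounded in terms of $d$.

Consider a monomial of degree $i$ in $\boldsymbol\Lambda$ and of degree at most $3d-i$ in $(\eta,\omega)$. The factors $\eta$ and $\omega$ are produced by differentiation in $G_{12}$ and $G_{22}$. For the other factors use

$$n^2\Lambda_{ab}\operatorname{etr}(n\boldsymbol\Gamma\mathbf Z)=\sum_{k=1}^q\partial_{Z_{ka}}\partial_{Z_{kb}}\operatorname{etr}(n\boldsymbol\Gamma\mathbf Z)$$

and integrate by parts $2i\le6d$ times. This is allowed because $\det(\mathbf Z'\mathbf Z)^{(n-q)/2+6d}$ is of class $C^{6d}$.

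The result is the integrand of $\Psi_n$ times an $O(q)$-invariant polynomial in $\mathbf Z$ of degree at most $24d+2i$, with coefficients polynomial in $\mathbf B^{-1}$. By the first fundamental theorem for $O(q)$, this is a polynomial of degree at most $12d+i$ in $\mathbf Z'\mathbf Z$. Each entry of $\mathbf Z'\mathbf Z$ is produced by one differentiation in an entry of $\mathbf B^{-1}$. This proves (11).

Let $\mathcal A^*$ be the formal adjoint of $\mathcal A$, and set

$$D_f\chi=(C_N/C_n)\,\Delta_n^{-1}\mathcal A^*(\Delta_N\hat V_c^d\chi).$$

Multiply (11) by $\Delta_N\hat V_c^d\chi$ and integrate by parts over $\mathcal U$. By Lemma 1, this gives (7) for $\chi\in C_c^\infty(\mathcal X_n)$.

For the other $\chi$ we must exclude boundary terms. Below, $C_d$ depends only on $d$, while $C$ may depend on everything except $\mathbf u$. Substitute $\mathbf Z\mapsto\mathbf Z\mathbf B^{1/2}$ in $\Psi_n$, differentiate under the integral and complete the square. Every derivative of $\Psi_n$ of order at most $15d+1$ is then bounded by

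$$C(1+G_{22})^C(\det\mathbf B)^{n/2-C_d}\exp\{n\eta G_{12}-n\omega G_{22}/2+n\operatorname{tr}(\boldsymbol\Lambda\mathbf B)/2\}.$$

The exponential is at most $Ce^{-G_{22}/C}$, because $\mathbf B\prec\mathbf G$, $G_{12}^2<G_{22}$ and $\omega>\Lambda_{22}$. By (9), $\hat\theta$ is a polynomial in $\mathbf u$ and $1/J_{11}$, and $1/J_{11}\le G_{22}/\det\mathbf J$. Hence all terms in the integration by parts, and their first derivatives, are bounded by

$$C(\det\mathbf B)^{q/2-C_d}(\det\mathbf J)^{(n-q)/2-C_d}e^{-G_{22}/C}.$$

Once both exponents are positive, these terms are integrable and vanish on $\partial\mathcal U$ and at infinity. $\square$

For fixed $d$, define

$$\mathcal E\chi(\theta)=E\chi(\hat\theta),\qquad \widetilde{\mathcal E}\chi(\theta)=E_{n+12d}\big[(\hat V_c/V)^d\chi(\hat\theta)\big].$$

**Lemma 2.** *For fixed $l$ and large $n$, both $\mathcal E$ and $\widetilde{\mathcal E}$ map $\mathcal P_l$ into itself. For each multi-index $\mathbf i$, the polynomial*

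$$M_{\mathbf i}(\theta)=n^{|\mathbf i|/2}E(\hat\theta-\theta)^{\mathbf i}\in\mathcal P_{|\mathbf i|}$$

*converges coefficientwise to the $\mathbf i$-th moment of $\mathcal N_5(\mathbf 0,\boldsymbol\Omega(\theta))$. The same holds for the moments defined by $\widetilde{\mathcal E}$. Consequently, (2) holds along convergent sequences $\theta_n$, and for large $n$*

$$E\|\hat\theta-\theta\|^2\le C(1+\|\theta\|^2)/n\quad\text{on }\Theta. \tag{12}$$

*Proof of Lemma 2:* Choose $\mathbf H$ with $\mathbf H'\boldsymbol\Sigma\mathbf H=\mathbf I$, and write $\mathbf b=\mathbf w_{GMV}+\mathbf H\boldsymbol\delta$. Then

$$\mathbf Y=\mathbf e\boldsymbol\nu'+\mathbf E,\qquad \mathbf r=R\mathbf e+\mathbf Y\boldsymbol\delta+\sigma\boldsymbol\epsilon,$$

where $\mathbf E$ and $\boldsymbol\epsilon$ are independent and standard normal, and

$$\sigma^2=V,\qquad \boldsymbol\nu'\boldsymbol\nu=s,\qquad \boldsymbol\nu'\boldsymbol\delta=R_b-R,\qquad \boldsymbol\delta'\boldsymbol\delta=V_b-V.$$

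Let $\bar{\mathbf y}=\mathbf H'\bar{\mathbf x}$ and $\mathbf S=\mathbf H'\hat{\boldsymbol\Sigma}\mathbf H$, and let $\hat{\boldsymbol\delta}$ be the least squares estimator of $\boldsymbol\delta$. The quantities $\bar{\mathbf y}-\boldsymbol\nu$, $\mathbf S$, $(\hat{\boldsymbol\delta}-\boldsymbol\delta)/\sigma$ and $\hat V/\sigma^2$ are functions of the noise alone. Any fixed moment of them is finite for large $n$. Moreover,

$$\hat s=\bar{\mathbf y}'\mathbf S^{-1}\bar{\mathbf y},\quad \hat R_b=R+\boldsymbol\delta'\bar{\mathbf y}+\sigma\mathbf e'\boldsymbol\epsilon/n,\quad \hat R=\hat R_b-\hat{\boldsymbol\delta}'\bar{\mathbf y},\quad \hat V_b=\hat V+\hat{\boldsymbol\delta}'\mathbf S\hat{\boldsymbol\delta}.$$

Give $R$ degree two. For $\chi\in\mathcal P_l$, both $\mathcal E\chi$ and $\widetilde{\mathcal E}\chi$ are then polynomials of degree at most $2l$ in $(R,\sigma,\boldsymbol\nu,\boldsymbol\delta)$. They are even in $\sigma$ and invariant under the simultaneous action of $O(q)$ on $\boldsymbol\nu$ and $\boldsymbol\delta$. Hence they belong to $\mathcal P_l$.

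Take $N=n$. The variables $\hat R_b$, $\hat V_b$ and $\hat V$ are normal or scaled $\chi^2$. The ratio $n\hat s/(n-1)$ is a quotient of independent $\chi^2_q(ns)$ and $\chi^2_{n-q}$ variables. Given $\hat s$, the variable $\hat R$ is normal with mean $R$ and variance $V(1/n+\hat s/(n-1))$. So all moments of $\sqrt n(\hat\theta-\theta)$ are eventually bounded, and (2) gives convergence of $M_{\mathbf i}$ at each point of $\Theta$. Since $\Theta$ has interior points, the coefficients converge.

For $N=n+12d$, the pair $\sqrt{n/N}\,\bar{\mathbf x}$ and $\frac{n-1}{N-1}\hat{\boldsymbol\Sigma}$ is distributed as the sample moments of $N$ observations from $\mathcal N_p(\sqrt{n/N}\boldsymbol\mu,\boldsymbol\Sigma)$. Passing to this sample changes $\theta$ and $\hat\theta$ by affine maps within $O(1/n)$ of the identity. Also $\hat V_c/V\to1$ in every $L^k$. The assertion for $\widetilde{\mathcal E}$ therefore follows from the one for $\mathcal E$.

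The extension of (2) follows by the method of moments, and (12) by taking $|\mathbf i|=2$. $\square$

*Proof of Theorem 1:* In case (i), $f_2(\theta_0)=0$, so $\theta_0$ is a null point. Lemma 2, the delta method and (4) give $\mathbf T(\hat\theta)\stackrel d\to\mathcal N_2(h,\mathbf I)$. By (4) and (5), at $\hat\theta$ we have $T_A=(T_2+mT_1)/\sqrt{1+m^2}+o_P(1)$. This proves both limits.

Given $Z_1=t$, both limiting tests reject with probability $1-a(t,m)$ when $h_2=0$. By the Neyman–Pearson lemma, the one-sided test is the unique most powerful test of this size against any $h_2>0$. Integration over $t$ gives the comparison.

In case (ii), $\mathbf T(\hat\theta)-\mathbf T(\theta_n)=O_P(1)$, and we argue along subsequences. If $T_2(\theta_n)\to\infty$, use $a(t,m)\le a(0,m)<1$. Otherwise $T_2(\hat\theta)$ is tight and $|T_1(\hat\theta)|\to\infty$, so $a(T_1,m)\to0$ in probability. In both cases $E\phi^*\to1$. $\square$

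The proof of Theorem 3 is based on Lemmas 3 and 4.

**Lemma 3.** *Let $\xi_n\in\mathcal X_n$ with $\xi_n\to\xi$, and put $\mathcal R_n\chi(z)=\chi(\xi_n+z/\sqrt n)$. Let $f^{(n)}\in\mathcal P_d$ and $F_n=f^{(n)}V_b^{5d}$. Suppose that, for some numbers $k_n\ne0$ and smooth functions $\chi_n$,*

$$k_n\mathcal R_nF_n\to F_\infty,\qquad k_n^{-1}\mathcal R_n\chi_n\to\chi_\infty$$

*locally uniformly with all derivatives. Then*

$$D_{f^{(n)}}\chi_n(\xi_n)\to\big[F_\infty(z-\boldsymbol\Omega(\xi)\nabla)\chi_\infty\big](0).$$

*Proof of Lemma 3:* Let $\mathcal L=\frac12\sum_{a,b}\Omega_{ab}(\xi)\partial_a\partial_b$. By Taylor's formula and Lemma 2, on each $\mathcal P_l$,

$$\mathcal R_n\mathcal E\mathcal R_n^{-1}=\sum_{|\mathbf i|\le l}M_{\mathbf i}(\xi_n+z/\sqrt n)\frac{\partial^{\mathbf i}}{\mathbf i!}\longrightarrow e^{\mathcal L}.$$

The same holds for $\widetilde{\mathcal E}$. In particular, $\mathcal E$ is invertible on $\mathcal P_{21d}$ for large $n$.

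For $\chi\in\mathcal P_{15d}$, the statistics $D_{f^{(n)}}\chi$ and $\mathcal E^{-1}(F_n\widetilde{\mathcal E}\chi)$ have the same expectation for all parameters, by (7). By completeness of $(\bar{\mathbf x},\hat{\boldsymbol\Sigma})$ and continuity, they agree on $\mathcal X_n$. As $D_{f^{(n)}}$ has order at most $15d$, it follows that

$$D_{f^{(n)}}\chi_n(\xi_n)=\mathcal E^{-1}\big(F_n\widetilde{\mathcal E}\chi_n^\circ\big)(\xi_n),$$

where $\chi_n^\circ$ is the Taylor polynomial of $\chi_n$ of degree $15d$ at $\xi_n$.

After conjugation by $\mathcal R_n$, the right side tends to $[e^{-\mathcal L}F_\infty e^{\mathcal L}\chi_\infty^\circ](0)$. Finally, $e^{-\mathcal L}z_ae^{\mathcal L}=z_a-(\boldsymbol\Omega(\xi)\nabla)_a$. Since $\deg F_\infty\le6d$, we may replace $\chi_\infty^\circ$ by $\chi_\infty$. $\square$

**Lemma 4.** *Let $j\in\{1,2\}$, let $f^{(n)}\to f$ in $\mathcal P_{d_0}$, and write $T=T_{f^{(n)}}$. Assume the following.*

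*(a) The function $\zeta\in C_c^\infty(\mathbb R^5)$ takes values in $[0,1]$ and equals one near some point of $\Theta$. On a compact neighbourhood $\mathcal C$ of its support, $V_b>0$ and $\sigma_f^2>0$.*

*(b) For a compact interval $I$, the function $\psi:\mathbb R\times I\to[0,1]$ is smooth with bounded derivatives, and $\psi(t,\tau)$ converges uniformly in $\tau$ as $t\to\pm\infty$. If $j=1$, it is strictly increasing in $t$. If $j=2$, it is even in $t$ and strictly increasing in $|t|$.*

*(c) The smooth functions $\tau_n:\mathcal C\to I$ satisfy $|\partial^{\mathbf i}\tau_n|\le C_{\mathbf i}n^{|\mathbf i|/2}$. Moreover, $n^{-1/2}(\nabla f'\boldsymbol\Omega\nabla\tau_n)(\xi_n)\to0$ whenever $\xi_n\in\mathcal C$ and $T(\xi_n)$ is bounded.*

*Put $\bar\psi(\tau)=\int\psi(t,\tau)\varphi(t)\,dt$. Then for large $n$ there are functions $S_n$ such that $ES_n(\hat\theta)$ has the sign of $f^{(n)}(\theta)^j$ for all $(\boldsymbol\mu,\boldsymbol\Sigma)$, and*

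$$\sup_{\mathcal X_n}\big|S_n-\zeta\,\{\psi(T,\tau_n)-\bar\psi(\tau_n)\}\big|\to0. \tag{13}$$

*Proof of Lemma 4:* Write $\psi_0=\psi-\bar\psi$ and define

$$g(t,\tau)=\frac1{\varphi(t)}\int_t^\infty(y-t)^{j-1}\psi_0(y,\tau)\varphi(y)\,dy.$$

Then $(t-\partial_t)^jg=\psi_0$. The same integral over the whole line vanishes, so

$$g=\int_0^\infty y^{j-1}\psi_0(t+y,\tau)e^{-ty-y^2/2}dy=(-1)^j\int_0^\infty y^{j-1}\psi_0(t-y,\tau)e^{ty-y^2/2}dy.$$

Use the first form for $t\ge0$ and the second for $t\le0$. They show that $g$ and all its derivatives are $O((1+|t|)^{-j})$. They also show that $t^jg-\psi_0\to0$ as $|t|\to\infty$, uniformly in $\tau$.

Next, $g>0$. For $j=1$ this follows from monotonicity. For $j=2$, the integral $\int_t^\infty\psi_0\varphi$ is positive for $t>0$. A second integration gives $g>0$ on $[0,\infty)$, and $g$ is even.

Let $d=jd_0$ and $F_n=(f^{(n)})^jV_b^{5d}$, and set

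$$\chi_n=\zeta\,V_b^{-5d}\big(\sqrt n/\sigma_{f^{(n)}}\big)^jg(T,\tau_n),\qquad S_n=D_{(f^{(n)})^j}\chi_n.$$

By consistency of $\hat\theta$, the set $\{\zeta>0\}$ meets $\mathcal X_n$ for large $n$. The assertion on the sign now follows from (7).

Outside the support of $\zeta$, both terms in (13) vanish. It therefore suffices to prove convergence along a subsequence of any sequence $\xi_n\in\mathcal X_n\cap\operatorname{supp}\zeta$. We may assume that $\xi_n\to\xi$ and $T(\xi_n)\to t\in[-\infty,\infty]$. By (c), we may also assume that $\mathcal R_n\tau_n\to\tau_\infty$ locally uniformly with all derivatives.

*Finite $t$.* Put $\sigma=\sigma_f(\xi)$ and $\ell(z)=t+\nabla f(\xi)'z/\sigma$, so that $\mathcal R_nT\to\ell$. Lemma 3 applies with $k_n=n^{j/2}$ and

$$F_\infty=V_b(\xi)^{5d}\sigma^j\ell^j,\qquad \chi_\infty=\zeta(\xi)V_b(\xi)^{-5d}\sigma^{-j}g(\ell,\tau_\infty).$$

With $\mathbf v=\boldsymbol\Omega(\xi)\nabla f(\xi)/\sigma$, we have $\ell(z-\boldsymbol\Omega\nabla)=\ell-\partial_{\mathbf v}$ and $\partial_{\mathbf v}\ell=1$. Condition (c), applied at $\xi_n+z/\sqrt n$, gives $\partial_{\mathbf v}\tau_\infty\equiv0$. Therefore

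$$S_n(\xi_n)\to\zeta(\xi)\,\big[(t-\partial_t)^jg\big](t,\tau_\infty(0))=\zeta(\xi)\,\psi_0(t,\tau_\infty(0)).$$

*Infinite $t$.* Take $k_n=1/F_n(\xi_n)$. Since $\sqrt n|f^{(n)}(\xi_n)|\to\infty$, we have $F_\infty=1$. The derivatives of $\mathcal R_nT$ of positive order are locally bounded. Together with the bounds on $g$, this shows that $k_n^{-1}\mathcal R_n\chi_n$ is locally bounded with all derivatives. Along a further subsequence, Lemma 3 gives

$$S_n(\xi_n)=(F_n\chi_n)(\xi_n)+o(1)=\big(\zeta\,T^jg(T,\tau_n)\big)(\xi_n)+o(1)=\big(\zeta\,\psi_0(T,\tau_n)\big)(\xi_n)+o(1).\qquad\square$$

*Proof of Theorem 3:* Fix $\mathcal K$ and $\varepsilon\in(0,1)$. Choose $\zeta$ equal to one near $\mathcal K$. Choose its support and $\mathcal C$ so small that $V_b$, $\sigma_1$, $\sigma_2$, $1+s+V$ and $V+\kappa(1+s)$ are bounded away from zero on $\mathcal C$ for large $n$. Put $a_\varepsilon=(1-\varepsilon)a+\varepsilon(1-\beta)$. We apply Lemma 4 twice.

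First take $j=2$, $f=f_1$, $\psi=1-a_\varepsilon$ and $\tau_n=m$. Then $\bar\psi=\beta$, and (c) holds because $m$ has bounded derivatives. Call the result $S_n^{(1)}$.

Next take $j=1$, $f=f_2$, $I=[\varepsilon(1-\beta),1-\varepsilon\beta]$ and

$$\psi(t,\tau)=\psi_\varepsilon(t,\tau)=\Phi\left(\frac{\sqrt{1-\varepsilon^2}\,t-\Phi^{-1}(\tau)}\varepsilon\right),\qquad \tau_n=a_\varepsilon(T_1,m).$$

Then $\bar\psi(\tau)=1-\tau$. The derivative bounds in (c) hold because $a$ has bounded derivatives. For the rest of (c), let $T_2(\xi_n)$ be bounded and argue along subsequences.

- If $|T_1(\xi_n)|\to\infty$, then $\partial_ta\to0$, so $\nabla\tau_n(\xi_n)=o(\sqrt n)$.
- If $T_1(\xi_n)$ is bounded, every limit point satisfies $f_1=f_2=0$ and is thus a null point. There $n^{-1/2}\nabla\tau_n$ is asymptotically a multiple of $\nabla f_1$, and (4) applies.

Call the result $S_n^{(2)}$.

The sum $S_n=S_n^{(1)}+S_n^{(2)}$ has mean zero under $H_0$, where $f_1=f_2=0$. It has positive mean under $H_1$, where $f_2>0$. Adding the two versions of (13) gives

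$$\sup_{\mathcal X_n}\big|S_n-\zeta\,\{\psi_\varepsilon(T_2,a_\varepsilon(T_1,m))-\beta\}\big|\to0.$$

Let $\lambda_n$ be the largest number in $(0,1]$ for which $\phi_{n,\varepsilon}=\beta+\lambda_nS_n$ takes values in $[0,1]$. Since $\beta+\zeta(\psi_\varepsilon-\beta)\in[0,1]$, we have $\lambda_n\to1$. The test $\phi_{n,\varepsilon}$ satisfies (i).

By (12), $\zeta(\hat\theta)=1$ with probability tending to one uniformly on $\mathcal K$. Let $\bar a<1$ be an upper bound for $a(0,m)$ on $\mathcal C$. The case distinction in the proof of Theorem 1, with conditioning on $Z_1$ in case (i), gives

$$\limsup_n\sup_{\mathcal K}E|\phi_{n,\varepsilon}-\phi^*|\le\sup_{h_2\ge0,\ 0\le y\le\bar a}E\big|\psi_\varepsilon\big(Z,(1-\varepsilon)y+\varepsilon(1-\beta)\big)-\mathbb 1\{\Phi(Z)>y\}\big|,$$

where $Z\sim\mathcal N(h_2,1)$. The right side tends to zero as $\varepsilon\to0$. To see this, let $y$ converge in $[0,\bar a]$ and $h_2$ in $[0,\infty]$ along a sequence $\varepsilon\to0$, and use dominated convergence.

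Now take $\varepsilon=1/k$ and $\mathcal K_k=\{\theta\in\bar\Theta:\|\theta\|\le k,\ V_b\ge1/k\}$, and let $k=k(n)\to\infty$ sufficiently slowly. This gives $\sup_{\mathcal K}E|\phi_n-\phi^*|\to0$ for every $\mathcal K$. The last assertion of (ii) follows from Theorem 1 by passing to subsequences.

For the finitely many remaining $n$, take $\phi_n=\beta+\lambda D_{f_2}\chi$ with a nonzero $0\le\chi\in C_c^\infty(\mathcal X_n)$ and a small $\lambda>0$. $\square$

*Proof of Theorem 4:* Adding a constant to all returns changes neither (1) nor $\mathbf T$. We may therefore assume that $R=V$ at $\theta_0$, and hence $R_b=V_b=V+s$. Fix $\mathbf H$ and use the coordinates $r=\mathbf b'\mathbf x$, $\mathbf y=\mathbf H'\mathbf x$.

*Step 1: a family of priors.* Every linear form in $\mathbf u$ can be written as

$$\ell(\mathbf u)=\tfrac12\operatorname{tr}(\mathbf L\mathbf B)+\eta G_{12}-\tfrac12\omega G_{22}$$

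with a symmetric matrix $\mathbf L$ and real numbers $\eta,\omega$. Suppose that $\mathbf L\succeq\mathbf 0$ and $\omega>L_{22}$. For each $\mathbf M\in\mathbb R^{q\times2}$, the function

$$\exp\big\{\eta r-\tfrac12\omega r^2-\tfrac12\|\mathbf y\|^2-\tfrac12\|\mathbf M'\mathbf y\|^2+\mathbf y'\mathbf M\mathbf L^{1/2}(1,r)'\big\} \tag{14}$$

is then proportional to a nondegenerate normal density. Give $\mathbf M$ a prior density proportional to the $n$-th power of the integral of (14). Gaussian integration over $\mathbf M$ shows that the mixture density of the sample is proportional to

$$\det(\mathbf Y'\mathbf Y)^{-1}\operatorname{etr}(-\mathbf Y'\mathbf Y/2)\,e^{n\ell(\mathbf u)}. \tag{15}$$

This is integrable because $\mathbf B\preceq\mathbf G$ and $n\ge q+2$, so the prior is proper. The first two factors depend only on $\mathbf Y'\mathbf Y$. Hence, under (15), $\mathbf u$ has a density proportional to

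$$(\det\mathbf B)^{(q-3)/2}(\det\mathbf J)^{(n-q-3)/2}e^{n\ell(\mathbf u)}. \tag{16}$$

*Step 2: the null prior.* Let $\mathbf u_0$ correspond to $\theta_0$ under the limit of (9). At $\mathbf u_0$ we have $\mathbf J=(1-c)\mathbf J_0$, where

$$\mathbf J_0^{-1}=\begin{pmatrix}1+V_b&-1\\-1&1/V\end{pmatrix},\qquad \mathbf G^{-1}=\begin{pmatrix}1+V_b&-1\\-1&1/V_b\end{pmatrix}.$$

Since $s>0$, the matrix $\mathbf G-\mathbf J_0$ is positive semidefinite of rank one, and $\mathbf u_0\in\mathcal U$. Choose $\ell_0$ so that $\frac c2\log\det\mathbf B+\frac{1-c}2\log\det\mathbf J+\ell_0$ is stationary at $\mathbf u_0$. This gives

$$\eta=1,\qquad \omega=1/V,\qquad \mathbf L=\mathbf J_0^{-1}-\big(\mathbf J_0+(\mathbf G-\mathbf J_0)/c\big)^{-1}.$$

By the Sherman–Morrison formula, $\mathbf L$ is positive semidefinite with the same range as $\mathbf J_0^{-1}-\mathbf G^{-1}$. So $\mathbf L=\operatorname{diag}(0,l_0)$ with $0<l_0<\omega$.

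The linear part of the exponent in (14) is then $r=\mathbf b'\mathbf x$. Thus $\boldsymbol\mu=\boldsymbol\Sigma\mathbf b$ for every $\mathbf M$, and this prior is supported by $H_0$. Denote its mixture by $\mathbb Q_0$.

*Step 3: the alternative priors.* For $i=1,2$, let $\ell_i$ be the differential at $\mathbf u_0$ of $f_i/\sigma_i$, viewed as a function of $\mathbf u$ through the limit of (9). From (9) and $R=V$,

$$\partial\theta/\partial B_{11}=\kappa\,\big(V(1+s),-V^2,(1+s)^2,0,0\big)'.$$

By (4), this is a positive multiple of $\boldsymbol\Omega\nabla f_2$. Hence the coefficient of $B_{11}$ is zero in $\ell_1$ and positive in $\ell_2$.

For $h_2>0$, take $\ell=\ell_0+n^{-1/2}(h_1\ell_1+h_2\ell_2)$. Then $L_{11}$ is a positive multiple of $n^{-1/2}$, $L_{12}=O(n^{-1/2})$ and $L_{22}\to l_0$. So Step 1 applies for large $n$. Denote the mixture by $\mathbb Q_h$.

*Step 4: the limit experiment.* Divided by $n$, the logarithm of (16) is concave and converges smoothly to a function with a nondegenerate maximum at $\mathbf u_0$. Let $\mathbf u_n\to\mathbf u_0$ be the mode under $\mathbb Q_0$. By Laplace's method, the moment generating function of $\sqrt n(\mathbf u-\mathbf u_n)$ under $\mathbb Q_0$ converges to that of a centred normal law.

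In particular, $\hat\theta\to\theta_0$ in $\mathbb Q_0$-probability. By (12), for every $\varepsilon>0$,

$$\sup_{\|\theta-\theta_0\|\ge2\varepsilon}P\{\|\hat\theta-\theta_0\|\le\varepsilon\}\to0. \tag{17}$$

So the null prior concentrates at $\theta_0$, and therefore $\mathbf T(\hat\theta)\stackrel d\to\mathcal N_2(\mathbf 0,\mathbf I)$ under $\mathbb Q_0$.

Taylor's formula gives $T_i(\hat\theta)=\sqrt n\,\ell_i(\mathbf u-\mathbf u_n)+o_P(1)$ up to an additive constant. This constant tends to zero because both limits are centred. By (15),

$$\log\frac{d\mathbb Q_h}{d\mathbb Q_0}=h'\mathbf T(\hat\theta)-\tfrac12\|h\|^2+o_P(1).$$

By Le Cam's lemmas, $\hat\theta\to\theta_0$ and $\mathbf T(\hat\theta)\stackrel d\to\mathcal N_2(h,\mathbf I)$ under $\mathbb Q_h$. By (17), the prior of $\mathbb Q_h$ also concentrates at $\theta_0$.

Along every sequence $\theta_n\to\theta_0$, we have $\mathbf T(\hat\theta)-\mathbf T(\theta_n)\stackrel d\to\mathcal N_2(\mathbf 0,\mathbf I)$. Dividing characteristic functions now shows that $\mathbf T(\theta)\to h$ in prior probability.

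*Step 5: proof of (i).* Along a subsequence, $(\phi_n',\mathbf T(\hat\theta))$ converges in law under $\mathbb Q_0$ to some pair $(W,\mathbf z)$. Put $\phi_\infty(\mathbf z)=E(W\mid\mathbf z)$. By Le Cam's third lemma, $\int\phi_n'\,d\mathbb Q_h$ converges along this subsequence to the power of $\phi_\infty$ at $h$.

Each prior gives mass tending to one to a set on which $\theta\to\theta_0$ and $\mathbf T(\theta)\to h$ uniformly. For $h=0$, choose a point of this set at which the power is at least the conditional average. This shows that $\phi_\infty$ has level $\beta$. For $h_2>0$, choose a point at which it is at most the conditional average. This proves (i).

*Step 6: proof of (ii).* We use the argument of Birnbaum (1955) and Stein (1956). Ehrhard's inequality states that $\Phi^{-1}$ of the Gaussian measure of a convex set is concave under Minkowski combinations. Applied to intervals, it shows that $t\mapsto\Phi^{-1}(a(t,m))$ is concave.

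Let $\phi^*_\infty$ be the limiting test of Theorem 1(i). Its rejection region is therefore a countable union of half-planes $\{\mathbf v'\mathbf z>k\}$ with $v_2=1$. Suppose that $\phi_\infty<1$ on a subset of positive measure of one of them. Then

$$\int(\phi^*_\infty-\phi_\infty)(\mathbf z)\,e^{t(\mathbf v'\mathbf z-k)}\varphi(z_1)\varphi(z_2)\,d\mathbf z\to+\infty\qquad(t\to\infty).$$

So $\phi_\infty$ has power below $\Pi^*$ at $h=t\mathbf v$ for large $t$. This contradicts (i) and $\underline\Pi\ge\Pi^*$.

Hence $\phi_\infty\ge\phi^*_\infty$ almost everywhere, and the level condition forces equality. Part (i) now gives $\underline\Pi\le\Pi^*$. $\square$

*Proof of Theorem 5:* Let $Z$ be standard normal. Apply Lemma 4 with constant $\tau_n$, with $\zeta=1$ near $\mathcal K$, and with

$$\psi(t)=P\{\sqrt{1-\varepsilon^2}\,t+\varepsilon Z>z_{1-\beta}\}\quad(j=1),\qquad \psi(t)=P\{|\sqrt{1-\varepsilon^2}\,t+\varepsilon Z|>z_{1-\beta/2}\}\quad(j=2).$$

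In both cases $\bar\psi=\beta$. Form the test $\beta+\lambda_nS_n$ as in the proof of Theorem 3.

As $\varepsilon\to0$, $\psi$ tends to the required indicator uniformly outside any neighbourhood of the critical values. Along subsequences in $\mathcal K$, the statistic $T$ either diverges or is asymptotically normal with unit variance. Letting $\varepsilon\to0$ slowly therefore gives the two limits. For the finitely many remaining $n$, use $\beta+\lambda D_{(f^{(n)})^j}\chi$ with $\chi$ and $\lambda$ as in the proof of Theorem 3. $\square$
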